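\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Scoring Rules for a Fixed Number of Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social choice correspondence satisfies \textbf{$K$-exchange consistency} if, whenever up to $K$ electorates of the same size have a common winner both before and after trading voters, the common winners are the same. The condition never varies the number $n$ of voters. We show that for each number $m\geq4$ of alternatives there is a $K$ such that, for every $n\geq2m^3$, the scoring rules are exactly the anonymous, neutral, $K$-exchange consistent correspondences. For $m\geq4$ and large $n$, the case $K=2$ already forces a scoring rule up to an arbitrarily small fraction of one vote. For $m\geq6$ that fraction cannot be zero, and the $K$ needed for exactness grows with $m$. For $m\geq3$ and large $n$, anonymity, neutrality, unanimity, $2$-exchange consistency and the balancedness condition of Kelly and Qi characterize the Borda rule among all correspondences.
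\end{abstract}

\maketitle

\section{Introduction}

We study a consistency condition that makes sense when the number of voters cannot be varied. Suppose that two electorates of the same size both choose $x$, that they trade some voters, and that afterwards both choose $y$. \textbf{Exchange consistency} requires that $x$ and $y$ were then chosen together in all four elections. So if a change of ballots by some coalition moves the outcome from $\{x\}$ to $\{y\}$, the same change cannot move it from $\{y\}$ to $\{x\}$ when the other individuals vote differently.

Smith (1973) and Young (1975) derive scoring rules from anonymity, neutrality and a condition that merges electorates of all sizes. Their theorems do not apply to a rule defined for one electorate. Kelly and Qi (2018) do work with one electorate, and single out the Borda rule by balancedness, but only among scoring rules. For the scoring rules themselves they refer to Fishburn (1973), whose conditions involve arbitrarily long lists of profiles. We show that lists of bounded length suffice, and that for Borda's rule in a large electorate two profiles suffice.

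Let $X$ be a set of $m\geq3$ \textbf{alternatives}, $N=\{1,\dots,n\}$ the set of \textbf{individuals}, and $L$ the set of strict \textbf{orderings} of $X$. A \textbf{profile} is an element $u$ of $L^N$. A \textbf{social choice correspondence} $G$ assigns a non-empty set $G(u)\subseteq X$ to each profile. It is \textbf{anonymous} if permuting individuals does not change the outcome, and \textbf{neutral} if permuting alternatives permutes the outcome in the same way. It is \textbf{trivial} if always $G(u)=X$. It satisfies \textbf{unanimity} if, when everyone has the same ordering, the top of that ordering is chosen alone.

Given \textbf{weights} $s\in\R^m$, an alternative scores $s_j$ for each individual who ranks it $j$th. The \textbf{scoring correspondence} $G_s$ chooses the alternatives with the highest total. As in Young (1975), the weights need not be monotone, and they may be constant. They are \textbf{normalized} if the largest is $1$ and the smallest is $0$. The \textbf{Borda} rule has $s_j=m-j$, and the \textbf{inverse Borda} rule has $s_j=j$.

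Two lists of profiles $u_1,\dots,u_k$ and $v_1,\dots,v_k$ form an \textbf{exchange} of length $k$ if, for each individual $i$, the list $v_1(i),\dots,v_k(i)$ is a rearrangement of $u_1(i),\dots,u_k(i)$. We call $G$ \textbf{$K$-exchange consistent} if, for every exchange of length at most $K$,
\[
\bigcap_jG(u_j)=\bigcap_jG(v_j)\quad\text{whenever both sides are non-empty.}
\]
Exchange consistency is the case $K=2$. Scoring correspondences satisfy the condition for every $K$, since both sides are then the set of alternatives with the highest score over the whole list. Our main result is a converse in which $K$ does not depend on the size of the electorate.

\head{Theorem 1.} \emph{For each $m\geq4$ there is a $K=K(m)$ such that, for every $n\geq2m^3$, a social choice correspondence is a scoring correspondence if and only if it is anonymous, neutral and $K$-exchange consistent.}
\medskip

Most of the work goes into showing that two electorates almost suffice.

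\head{Theorem 2.} \emph{Let $m\geq4$ and $\varepsilon>0$. There are $n_0$ and $\gamma>0$ such that, for $n\geq n_0$, every non-trivial, anonymous, neutral, exchange consistent $G$ has normalized weights $s$ with these properties:}
\begin{enumerate}
\item[(i)] \emph{at every profile, every chosen alternative has a score within $\varepsilon$ of the highest score;}
\item[(ii)] \emph{$G(u)=G_s(u)$ whenever the share of individuals holding each ordering is within $\gamma$ of $1/m!$.}
\end{enumerate}

Scores here are totals, not averages, so the error in (i) is a fraction of one vote. By (ii), $G$ equals $G_s$ on all but an exponentially small fraction of profiles.

Following Kelly and Qi, call $G$ \textbf{balanced} if its outcome is unchanged whenever one individual who ranks $x$ just above $y$, and another who ranks $y$ just above $x$, both interchange these two alternatives. Balancedness removes the error altogether.

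\head{Theorem 3.} \emph{For each $m\geq3$ there is an $n_0$ such that, for $n\geq n_0$, the only anonymous, neutral, exchange consistent, balanced correspondences are the Borda rule, the inverse Borda rule and the trivial correspondence. Only the Borda rule among these satisfies unanimity.}
\medskip

The proofs use compactness and give no explicit values of $K(m)$ or $n_0$. Section 2 shows why Theorems 1 and 2 need $m\geq4$. Section 3 treats exchanges of unlimited length. Sections 4 and 5 prove Theorem 2, and Section 6 proves Theorem 1. Section 7 shows that for $m\geq6$ one cannot take $\varepsilon=0$, and that $K(m)\geq\lfloor m/2\rfloor$. Section 8 proves Theorem 3 and compares the results with earlier work.

\section{Scoring rules: $m=3$}

In both examples, $m=3$ and $n$ is not divisible by $3$.

\head{Example 1.} Identify $X$ with the integers modulo $3$, and choose the average, modulo $3$, of the individuals' tops. This rule is anonymous. It is neutral because every permutation of $X$ is an affine map. If two electorates choose $x$ before an exchange and $y$ after it, then $2nx=2ny$ and so $x=y$. Thus the rule is exchange consistent. Yet one individual can force any outcome. For any normalized weights, the winner can therefore trail by $n-2$ points, and Theorem 2 fails.

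\head{Example 2.} Use weights $(1,t,0)$ with $t\in(0,1)$ irrational. Two alternatives tie only if they occupy each rank equally often, so there are no three-way ties. Break two-way ties by majority vote, keeping both alternatives if that vote is tied too.

Suppose $x$ is a common winner before an exchange and $y$ is one after it. Adding over the lists shows that their scores tie at every profile involved, and then that their majority margins vanish. So the rule is $K$-exchange consistent for all $K$. For $n\geq7$, take one or two copies of a Condorcet cycle and divide the other individuals equally between $xyz$ and $yxz$. Then $x$ and $y$ occupy each rank equally often, but only one of them is chosen. So the rule is not a scoring rule, and Theorem 1 fails.

\section{Scoring rules: exchanges of any length}

From now on $G$ is anonymous and neutral. We identify a profile with the vector $p\in\Z^L$ that counts the individuals holding each ordering. Two lists can be arranged as an exchange exactly when $p_1+\dots+p_k=q_1+\dots+q_k$. Indeed, matching equal ballots in the two lists gives an $n$-regular bipartite multigraph on the profiles, and this splits into $n$ perfect matchings, one for each individual.

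Put $D=m!$. Let $\Lambda_n$ be the set of vectors in $\Z^L$ with sum $n$, and put $\Lambda=\Lambda_0$. Let $\Delta$ be the simplex of probability distributions on $L$; interiors are taken in its affine hull. The \textbf{center} $c$ is the vector with all entries $n/D$. All norms are $\ell_1$ norms.

For $v\in\R^L$, let $R_a(v)\in\R^m$ record the total mass of the orderings that put $a$ at each rank. The score of $a$ is $S_a(v)=s\cdot R_a(v)$. Fix distinct alternatives $x,y$, let $\tau$ be their transposition, and write
\[
\delta(v)=v-\tau v,\qquad d(v)=R_x(v)-R_y(v).
\]
The difference of two unit vectors of $\R^m$ is $d(r-r')$ for suitable orderings $r,r'$. Hence every integer vector with sum zero is $d(e)$ for some $e\in\Lambda$ of no larger norm.

We use three standard results.
\begin{itemize}
\item \emph{Motzkin's theorem} (Schrijver 1986). Let $V_+\subseteq V$ be finite sets of integer vectors. Either some linear functional is non-negative on $V$ and positive on $V_+$, or some list of members of $V$, with repetitions allowed and with a member in $V_+$, sums to zero.
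\item \emph{The Steinitz lemma} (Grinberg and Sevastyanov 1980). Vectors of norm at most $1$ in $\R^k$ that sum to zero can be ordered so that all partial sums have norm at most $k$.
\item \emph{Gallai's theorem} (Graham, Rothschild and Spencer 1990). For every finite $F\subset\Z^k$ there is a finite $F'\subset\Z^k$ such that every $m$-coloring of $F'$ has a monochromatic subset $a+\ell F$, with $\ell$ a positive integer.
\end{itemize}
We also use the fact that each point of a fixed rational subspace lies within a bounded distance of an integer point of that subspace.

Let $H$ be an antisymmetric $m\times m$ matrix. For an ordering $r$ with $a$ at rank $i$ and $b$ at rank $j$, put $H_{ab}(r)=H(i,j)$, and extend linearly. Say that $H$ \textbf{represents} $G$ at $p$ if, for all $a\in G(p)$ and $b\neq a$, we have $H_{ab}(p)\geq0$, with equality exactly when $b\in G(p)$.

Such matrices arise by \textbf{averaging}. Let $P$ be a set of profiles closed under permutations of $X$. Suppose a linear functional $h$ satisfies $h(\delta(p))\geq0$ whenever $p\in P$ and $x\in G(p)$, with equality exactly when $y\in G(p)$. Averaging $h$ over the permutations that fix $x$ and $y$ preserves this property. Afterwards $h(\delta(r))$ depends only on the ranks $i,j$ of $x,y$ in $r$; call it $H(i,j)$. This matrix is antisymmetric, and by neutrality it represents $G$ on $P$.

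\head{Lemma 1.} \emph{Let $m\geq4$ and $n\geq2m^3$. If $H$ represents $G$ at all profiles within distance $2(2m^3+D)$ of $c$, then $H(i,j)=s_i-s_j$ for some $s$. Hence $G=G_s$ wherever $H$ represents $G$.}

\head{Proof:} Put $s_i=\frac1m\sum_jH(i,j)$, so that $\sum_is_i=0$. Let $\kappa$ be the largest value of
\[
H(i_1,i_2)+H(i_2,i_3)+\dots+H(i_{m-1},i_1)
\]
over lists of $m-1$ distinct ranks. Reversing a list changes the sign of this sum. Its average over the lists that begin with $i,j$ is $\frac{m}{m-2}(H(i,j)-s_i+s_j)$. Therefore $|H(i,j)-s_i+s_j|\leq\kappa$, and it suffices to rule out $\kappa>0$.

Suppose $\kappa>0$. Fix an alternative $z$, a cyclic permutation $\sigma$ of $X\setminus\{z\}$, and an ordering $r$ with $\sum_{a\neq z}H_{a,\sigma a}(r)=\kappa$. We use four kinds of blocks of individuals.
\begin{enumerate}
\item[(A)] The $m-1$ images of $r$ under the powers of $\sigma$. Here $H_{a,\sigma a}=\kappa$ for each $a\neq z$, and $S_z\leq(m-1)\max s$.
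\item[(B)] The $m$ images of an ordering under the powers of an $m$-cycle. All scores are $0$, so $H_{ab}\geq-m\kappa$ for all $a,b$.
\item[(C)] The $2m$ images of an ordering under a dihedral group acting on $X$. Any two alternatives are interchanged by some reflection, so all $H_{ab}$ and all scores are $0$. The same holds for a complete set of $D$ orderings.
\item[(D)] The $2(m-1)$ images, under a dihedral group acting on $X\setminus\{z\}$, of an ordering with $z$ at a rank of least weight. Here $H_{ab}=0$ for $a,b\neq z$, and $S_z=2(m-1)\min s$.
\end{enumerate}
Take $k$ blocks (A), with $m<k\leq2m$, and at most one block (B), so that their total size is congruent to $n$ modulo $2m$. Add $m(m-1)$ blocks (D). This uses at most $2m^3$ individuals, and the number left is a multiple of $2m$. Fill up with as many complete sets as fit, and then with dihedral blocks (C). The resulting profile $p$ is within $2(2m^3+D)$ of $c$.

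For $a\neq z$ we have $H_{a,\sigma a}(p)\geq(k-m)\kappa>0$, so $\sigma a\notin G(p)$. Thus $G(p)=\{z\}$, and $mS_z(p)=\sum_{b\neq z}H_{zb}(p)>0$. But $\max s\leq-(m-1)\min s$, so
\[
S_z(p)\leq2m(m-1)\max s+2m(m-1)^2\min s\leq0,
\]
a contradiction. \done

\head{Lemma 2.} \emph{Let $m\geq4$ and $n\geq2m^3$. If $G$ is $K$-exchange consistent for every $K$, then $G$ is a scoring correspondence.}

\head{Proof:} Suppose $\sum_j\delta(p_j)=0$ and $x\in G(p_j)$ for all $j$. Then $\sum_jp_j=\sum_j\tau p_j$ and $y\in G(\tau p_j)$, so $y\in G(p_j)$ for all $j$. By Motzkin's theorem there is an $h$ with $h(\delta(p))\geq0$ whenever $x\in G(p)$, strictly if $y\notin G(p)$. If both are chosen, applying this to $\tau p$ as well gives equality. Now average and apply Lemma 1. \done

\section{Two electorates: near the center}

In this section and the next, $m\geq4$ is fixed, and we are given anonymous, neutral, exchange consistent correspondences $G=G_n$ for an infinite set of values of $n$. To avoid repeated passage to subsequences, fix a free ultrafilter on that set. Limits are taken along it, and ``for large $n$'' means for all $n$ in some member of it. Thus bounded sequences converge, and a sequence with finitely many values is constant for large $n$. Profiles and weights may depend on $n$; constants, including those in $O(\cdot)$, do not. Each theorem will be proved by showing that no such sequence consists of counterexamples.

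We use exchange consistency in the following form.
\begin{quote}
(E) If $p_1+p_2=p_3+p_4$, $x\in G(p_1)\cap G(p_2)$ and $y\in G(p_3)\cap G(p_4)$, then $x$ and $y$ are both chosen at all four profiles.
\end{quote}
Also, if $p$ and $q$ have a common winner and their midpoint is integral, then
\begin{equation}\label{mid}
G\bigl((p+q)/2\bigr)=G(p)\cap G(q).
\end{equation}

Let $A_a$ be the set of profiles at which $a$ is chosen, and let $B_a\subseteq\Delta$ be the Hausdorff limit of $\frac1n\operatorname{conv}(A_a)$. The compact convex sets $B_a$ cover $\Delta$ and are images of one another under permutations, so each has an interior. Example 1 shows that $A_a$ need not fill $nB_a$. The next lemma says that periodicity is the only way this can happen.

\head{Lemma 3.} \emph{For large $n$, the differences of members of $A_x$ generate a fixed subgroup $\Gamma_x$ of odd index in $\Lambda$. Let $C_x=A_x+\Gamma_x$ be the coset containing $A_x$. If $J$ is a compact subset of the interior of $B_x$, then $C_x\cap nJ\subseteq A_x$ for large $n$.}

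\head{Proof:} A \textbf{grid} of radius $R$, step $\ell$ and center $a$ is a set $\{a+\ell e:e\in\Lambda,\ \|e\|\leq R\}$. Fix a basis of $\Lambda$ whose vectors have norm $2$.

\head{Step 1: grids.} Color each profile by one of its winners. By Gallai's theorem and neutrality, for each $R$ the set $A_x$ contains a grid of radius $R$ and bounded step. If the step is even, taking midpoints with the center halves it, by \eqref{mid}. So we may take the step $\ell$ to be odd, and fixed for large $n$. With $R=2$ this gives $\Gamma_x\supseteq\ell\Lambda$, which proves the first assertion.

Given such a grid and any $q\in A_x$, choose $e_0$ with $\|e_0\|\leq2D$ and $a+\ell e_0-q\in2\Lambda$. The midpoints of $q$ with the points $a+\ell(e_0+2e)$ form a new grid in $A_x$. It has step $\ell$, radius $R/2-D$ and center $(a+q+\ell e_0)/2$. Call this \textbf{halving toward} $q$.

\head{Step 2: residues.} Let $R$ be large. Take $a$ as origin, and let $\bar A$ be the set of residues of $A_x$ modulo $\ell\Lambda$. Halving toward $q$ and then toward $q'$ shows that $\bar A$ contains $\bar q/2$ and $\bar q/4+\bar q'/2$. Division by $2$ therefore permutes the finite set $\bar A$, and so $\bar A$ is closed under doubling and under addition. Hence $\bar A=\Gamma_x/\ell\Lambda$. That is, every point of $C_x$ is congruent modulo $\ell\Lambda$ to a point of $A_x$.

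\head{Step 3: grids are dense.} Fix $\eta>0$. By Carath\'eodory's theorem, each point of $\operatorname{conv}(A_x)$ is within $O(2^{-t}n)$ of an average of $2^t$ points of $A_x$. Halving the original grid $t$ times toward one of these points gives a grid centered within $2^{1-t}n+O(1)$ of it. Combine these $2^t$ grids in pairs, halving one toward the center of the other, and repeat for $t$ rounds.

Choose first $t$ and then $R$ large enough. Then each point of $\operatorname{conv}(A_x)$ is within $\eta n$ of the center of a grid in $A_x$ of radius $2D$ and step $\ell$. Call these centers \textbf{good}.

\head{Step 4: hitting a given point.} Choose $\eta$ so that the $3\eta$-neighborhood of $J$ lies in the interior of $B_x$. Let $p\in C_x\cap nJ$, and put $p_0=p$. For $j=1,\dots,k$, choose a good center $a_j$ within $\eta n$ of $2p_{j-1}-p$, and put $p_j=2p_{j-1}-a_j$. Inductively $p_j\in C_x$ and $\|p_j-p\|\leq\eta n$. So $2p_j-p$ lies in $\operatorname{conv}(A_x)$, and the construction can continue.

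By Step 2, some $q\in A_x$ is congruent to $p_k$ modulo $\ell\Lambda$. The norm of $q-p_k$ is at most $3n$, whatever $k$ is. Replace each $a_j$ by $a_j+\ell e_j\in A_x$, where $e_j$ has coordinates in $\{-1,0,1\}$ in our basis, and recompute the $p_j$. This changes $p_k$ by $-\ell\sum_j2^{k-j}e_j$. If $k$ is large enough in terms of $n$, binary expansion lets us make $p_k=q$. Each $p_{j-1}$ is now the integral midpoint of $p_j$ and a point of $A_x$. Working backward with \eqref{mid} gives $p\in A_x$. \done

\head{Lemma 4.} \emph{There are a $\tau$-fixed point $\pi$ in the interior of $\Delta$ and a $\rho>0$ such that, for large $n$, every $p\in\Lambda_n$ with $\|p-n\pi\|\leq\rho n$ is a profile at which $x$ or $y$ is chosen.}

\head{Proof:} We first show that $\Gamma_x=\Lambda$. By neutrality all the $\Gamma_a$ have the same index. The cosets $C_a$ cover the profiles, and hence all of $\Lambda_n$, so this index is at most $m$. Suppose it exceeds $1$. Each interior point of $B_x$ is a limit of scaled profiles outside $C_x$, so it lies in some other $B_a$. It follows that the interiors of two of the sets $B_a$ meet. By neutrality, the interiors of any two meet.

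\head{Case 1: $C_x$ meets $C_y$.} Choose $p\in C_x\cap C_y$ with $p/n$ tending to a point interior to both $B_x$ and $B_y$. For any fixed $e\in\Gamma_x$, Lemma 3 gives $p\pm e\in A_x$ and $p\in A_y$. By \eqref{mid}, $p+e\in A_y$, so $e\in\Gamma_y$. Thus $C_x=C_y$. By neutrality all the cosets coincide, and they cannot cover $\Lambda_n$.

\head{Case 2: the cosets are pairwise disjoint.} Then the index is $m$, so $m$ is odd and at least $5$. By disjointness, there is a homomorphism $\chi:\Lambda\to\R/\Z$ that vanishes on $\Gamma_x+\Gamma_y$ but not on $C_y-C_x$.

The homomorphisms that vanish on $\Gamma_x$ form a group of order $m$, on which the permutations of $X\setminus\{x\}$ act. The even permutations act trivially. For $m=5$ this is because the automorphism group is abelian. For $m\geq7$, the alternating group on $m-1$ letters is simple and non-abelian. It is too large to act non-trivially on the $(m-1)/2$ pairs $\{\psi,-\psi\}$ of non-zero elements, and it cannot act non-trivially within a pair.

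So $\chi$ is invariant under the even permutations that fix $x$, and likewise under those that fix $y$. Together they generate the alternating group on $X$. For $p\in C_x$, the map $\sigma\mapsto\chi(\sigma p-p)$ is then a homomorphism from this simple group to $\R/\Z$, so it is zero. An even $\sigma$ with $\sigma x=y$ has $\sigma p\in C_y$, a contradiction.

\medskip
Hence $\Gamma_x=\Lambda$. If the interiors of $B_x$ and $B_y$ meet, their intersection is convex and $\tau$-invariant. It contains a $\tau$-fixed point $\pi$, and Lemma 3 finishes the proof.

Otherwise all the $B_a$ have disjoint interiors. The part of the boundary of $B_x$ interior to $\Delta$ is covered by the other $B_a$. So some $B_x\cap B_a$, and by neutrality $B_x\cap B_y$, has codimension one. Take a $\tau$-fixed point $\pi$ in its relative interior. The union $B_x\cup B_y$ contains an open ball around $\pi$. No other $B_a$ meets this ball, since each is the closure of its interior. Any smaller ball has the required property. \done

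\head{Lemma 5.} \emph{There is a $\gamma>0$ such that, for large $n$, some weights $s$ satisfy $G(p)=G_s(p)$ whenever $\|p-c\|\leq\gamma n$.}

\head{Proof:} Give a profile $p$ the sign $+1$, $0$ or $-1$ according as $G(p)\cap\{x,y\}$ is $\{x\}$, $\{x,y\}$ or $\{y\}$. If $\delta(p)=\delta(q)$, then $p+\tau q=\tau p+q$. If also $x\in G(p)$ and $y\in G(q)$, then (E) shows that both signs are $0$. So the sign, where defined, depends only on $\delta(p)$. Write it as $\varphi(\delta(p))$. By neutrality $\varphi$ is odd.

Let $\delta\in\delta(\Lambda_n)$ have norm at most $\rho n/2$. Rounding $n\pi+\delta/2$ within the $\tau$-fixed directions gives a $p\in\Lambda_n$ with $\delta(p)=\delta$ and $\|p-n\pi\|\leq\rho n/3$. By Lemma 4, $\varphi(\delta)$ is defined.

Take three such vectors $\delta_j=\delta(p_j)$, with $\varphi(\delta_1)=1$ and $\varphi(\delta_2),\varphi(\delta_3)\geq0$. The profile $p_4=p_1+p_2-\tau p_3$ is within $\rho n$ of $n\pi$. If $y\in G(p_4)$, then (E) gives $y\in G(p_1)$, which is false. Since $\delta(p_4)=\delta_1+\delta_2+\delta_3$, we get
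\begin{equation}\label{three}
\varphi(\delta_1+\delta_2+\delta_3)=1.
\end{equation}

Suppose that members $\delta_1,\dots,\delta_k$ of $\delta(\Lambda_n)$, each of norm at most $\rho n/(4D)$, sum to zero. Suppose that all have non-negative sign and one has sign $1$. Doubling the list makes $k$ even. Order it by the Steinitz lemma, and rotate it so that it starts with a term of sign $1$. All partial sums then have norm at most $\rho n/2$. By \eqref{three} and induction, every partial sum of odd length has sign $1$. But the last of these is $-\delta_k$, a contradiction.

By Motzkin's theorem and the oddness of $\varphi$, some linear functional has sign $\varphi(\delta)$ at every member $\delta$ of $\delta(\Lambda_n)$ with $\|\delta\|\leq\rho n/(4D)$. Put $\gamma=\rho/(8D)$. If $\|p-c\|\leq\gamma n$, then $\delta(p)$ is such a vector. Now average and apply Lemma 1. \done

\section{Two electorates: all profiles}

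Let $s$ and $\gamma$ be as in Lemma 5. Suppose first that $s$ is constant, so that $G=X$ near $c$. For profiles $p$ and $p+e$ with $\|e\|=2$, take $q$ near $c$. The exchange $p+(q+e)=(p+e)+q$ gives $G(p)=G(p+e)$, so $G$ is trivial.

From now on $s$ is normalized. For large $n$, it takes the values $1$ and $0$ at two fixed ranks. Put $w=\lim s$ and $h(v)=s\cdot d(v)=S_x(v)-S_y(v)$. Scores at points of $\Delta$ are computed with the weights $w$.

Let $U$ be the set of interior points of $\Delta$ at which both $x$ and $y$ score strictly more than every other alternative. It is open and convex. It contains a $\tau$-fixed point $\pi^*$ within $\gamma/2$ of the uniform distribution. To get one, add a little mass, spread evenly, to the orderings that put $x$ and $y$ at two ranks of greatest weight.

A pair $r+\tau r$ has $d=0$, and so does an orbit of a $3$-cycle that moves $x$ and $y$. So $d$ vanishes somewhere on $\Lambda_n$, and rounding gives a profile $q^*=n\pi^*+O(1)$ with $d(q^*)=0$. For some $\beta>0$ and large $n$, every $p\in\Lambda_n$ within $\beta n$ of $q^*$ is a profile, and
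\begin{equation}\label{site}
G(p)=G_s(p)\subseteq\{x,y\}\qquad\text{whenever }\|p-q^*\|\leq\beta n.
\end{equation}
In particular $G(q^*)=\{x,y\}$. Fix an integer $M>4/\min(\beta,\gamma)$.

\head{Lemma 6.} \emph{Let $p$ and $p+e$ be profiles with $\|e\|\leq\beta n$. If $a\in G(p)$, $b\in G(p+e)$ and $S_a(e)\geq S_b(e)$, then $S_a(e)=S_b(e)$, and $a$ and $b$ are both chosen at both profiles.}

\head{Proof:} We may assume $a=x$ and $b=y$. By \eqref{site}, $x\in G(q^*+e)$ and $y\in G(q^*)$. Apply (E) to $p+(q^*+e)=(p+e)+q^*$. Both alternatives are chosen at all four profiles, and \eqref{site} gives $h(e)=0$. \done

\head{Lemma 7.} \emph{At every profile, every chosen alternative has a score within $O(1)$ of the highest.}

\head{Proof:} Let $a_0\in G(p)$ and $p_0=p$. For $0<j<M$, take a profile $p_j=p+\frac jM(c-p)+O(1)$ and some $a_j\in G(p_j)$. By Lemma 6, the step from $p_j$ to $p_{j+1}$ gives $a_{j+1}$ at least as many points as $a_j$. All scores are equal at $c$, so $S_{a_{j+1}}(p)\leq S_{a_j}(p)+O(1)$. Lemma 5 applies at $p_{M-1}=c+(p-c)/M+O(1)$. Hence $S_{a_{M-1}}(p)$ is within $O(1)$ of the highest score at $p$, and so is $S_{a_0}(p)$. \done

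Call $\xi\in\Delta$ \textbf{tight} if $x$ and $y$ share the highest score there. If $\xi$ is tight and $0<\lambda\leq1$, then $(1-\lambda)\xi+\lambda\pi^*\in U$. Lemma 7 has two consequences. If $\lim p/n\in U$, then $G(p)\subseteq\{x,y\}$ for large $n$. If $x\in G(p)$ and $h(p)$ is bounded above, then $h(p)$ is bounded and $\lim p/n$ is tight.

\head{Lemma 8.} \emph{Let $p_0,\dots,p_M$ be profiles with $\|p_{j+1}-p_j\|\leq\beta n$ and $h(p_0)\leq\dots\leq h(p_M)$, and let $\lim p_j/n\in U$ for $0<j<M$. If $x\in G(p_0)$ and $y\in G(p_M)$, then for large $n$ we have $h(p_0)=h(p_M)$ and $y\in G(p_0)$.}

\head{Proof:} Each $G(p_j)$ contains $x$ or $y$. Working forward, Lemma 6 shows that each contains $x$. Working backward, it shows that each contains $y$ and that $h$ does not change. \done

When $w$ is rational, the values of $w\cdot d$ on $\Lambda_n$ form a group $\alpha\Z$, with $\alpha>0$ independent of $n$. \textbf{Layer} $k$ consists of the profiles with $w\cdot d(p)=k\alpha$. If $\xi$ is interior to $\Delta$ and $w\cdot d(\xi)=0$, then each fixed layer contains a profile $n\xi+O(1)$.

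\head{Lemma 9.} \emph{If $w$ is rational and $s=w$ for large $n$, then $G=G_w$ for large $n$.}

\head{Proof:} Suppose $x\in G(p)$ and $h(p)\leq0$. Then $\xi=\lim p/n$ is tight. Join $p_0=p$ to $p_M=q^*$ by profiles $p_j$ in layer $0$ with $p_j/n\to\xi+\frac jM(\pi^*-\xi)$. Lemma 8 gives $h(p)=0$ and $y\in G(p)$. By neutrality, no alternative outscores a chosen one, and any alternative that ties with a chosen one is chosen. \done

\head{Proof of Theorem 2:} If the theorem fails for some $\varepsilon$, there is a sequence of non-trivial $G_n$ for which no weights satisfy (i) and (ii) with a radius $\gamma_n$, where $\gamma_n\to0$. So it suffices to find, for large $n$, weights that satisfy (i), and satisfy (ii) with a fixed radius. Put $f=s-w$.

\head{Case 1: $w$ has an irrational entry, or $n\|f\|\to\infty$.} We show that $s$ works. Lemma 5 gives (ii).

For each $\eta>0$, any bounded sequence of reals can be approximated within $\eta$ by values $h(e)$ with $e\in\Lambda$ and $\|e\|=o(n)$. To see this, note that $1$ and each $s_i$ are values of $h$ at vectors of $\Lambda$ of norm at most $2$. So it is enough that the first $o(n)$ multiples of some $s_i$ be $\eta$-dense modulo $1$. If $w_i$ is irrational, boundedly many multiples suffice. If $w_i$ has denominator $k$ and $n|f_i|\to\infty$, use the first $\lceil1/|kf_i|\rceil$ multiples of $ks_i$.

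If (i) fails, then by neutrality there are profiles $p$ with $x\in G(p)$ and $h(p)<-\varepsilon$. Here $h(p)$ is bounded and $\lim p/n$ is tight. Join $p_0=p$ to $p_M=q^*$ by profiles $p_j=p+\frac jM(q^*-p)+o(n)$, with $h(p_j)$ within $\varepsilon/(3M)$ of $(1-j/M)h(p)$. Then $h$ strictly increases along the path, contrary to Lemma 8.

\head{Case 2: $w$ is rational and $f=O(1/n)$.} If $f=0$ for large $n$, Lemma 9 applies. Otherwise put $g=\lim f/\|f\|$ and $b(\xi)=g\cdot d(\xi)$. Let $T_k$ be the set of all limits of $p/n$, where $p$ is in layer $k$ and $x\in G(p)$. Every point of $T_k$ is tight. For a sequence in layer $k$ with $p/n\to\xi$,
\begin{equation}\label{layer}
h(p)=k\alpha+n\|f\|\,\bigl(b(\xi)+o(1)\bigr).
\end{equation}

We first claim that
\begin{equation}\label{opp}
b(\xi)+b(\xi')\geq0\qquad\text{for }\xi\in T_k,\ \xi'\in T_{-k}.
\end{equation}
Otherwise $b(\xi)<b(\tau\xi')$. Let $p,p'$ be profiles giving $\xi,\xi'$. Both $p$ and $\tau p'$ are in layer $k$, and $y\in G(\tau p')$. Join them by profiles $p_j$ in layer $k$ with
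\[
p_j/n\to(1-\eta)\Bigl(\xi+\frac jM(\tau\xi'-\xi)\Bigr)+\eta\pi^*\in U\qquad(0<j<M).
\]
For small $\eta>0$ the steps have norm at most $\beta n$, and by \eqref{layer} the value of $h$ strictly increases. This contradicts Lemma 8.

Put $\theta=-\inf b(T_1)$. The vector $g$ is non-zero and vanishes at the two fixed ranks where $w$ is $1$ and $0$. So it is not a combination of $w$ and a constant vector. Hence there are points $\xi$ arbitrarily near $\pi^*$ with $w\cdot d(\xi)=0$ and $b(\xi)<0$. Since $n\|f\|$ is bounded, \eqref{site} and \eqref{layer} put such points in $T_1$. Thus $0<\theta<\infty$.

Next we claim that
\begin{equation}\label{lin}
b(\xi)\geq-k\theta\qquad\text{for all }k\in\Z\text{ and }\xi\in T_k.
\end{equation}
For $k=1$ this is the definition of $\theta$, and for $k=0,-1$ it follows from \eqref{opp}. Proceed by induction on $|k|\geq2$. Suppose that $p$ gives a point $\xi\in T_k$ with $b(\xi)<-k\theta$. Put $\lambda=1/|k|$. Choose $p'$ in layer $\lambda k$ with $p'/n\to\lambda\xi+(1-\lambda)\pi^*$. Then $p''=p+q^*-p'$ is in layer $(1-\lambda)k$, and $p''/n\to(1-\lambda)\xi+\lambda\pi^*$.

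Both limits lie in $U$. The values of $b$ there are $\lambda b(\xi)$ and $(1-\lambda)b(\xi)$, so by induction $x$ is chosen at neither profile. Thus $G(p')=G(p'')=\{y\}$, while $x\in G(p)\cap G(q^*)$. This contradicts (E) and proves \eqref{lin}.

Now take the weights
\[
t=w+\frac{\alpha}{\theta}\cdot\frac{f}{n\|f\|}.
\]
Suppose $x\in G(p)$ and $t\cdot d(p)<-\varepsilon$. The vectors $s,t,w$ differ by $O(1/n)$, so by Lemma 7 the profiles $p$ lie in a fixed layer $k$. Then $t\cdot d(p)$ tends to $k\alpha+(\alpha/\theta)b(\xi)$ with $\xi\in T_k$. This is non-negative by \eqref{lin}, a contradiction. So $t$ satisfies (i). It takes the values $0$ and $1$, so normalizing it can only shrink score differences.

Finally, within a small enough fixed multiple of $n$ from $c$, both $f$ and $t-w$ contribute less than $\alpha$ to any score difference. There $s$ and $t$ both order the alternatives first by $w$-score and then by $f$-score. So $t$ inherits (ii) from $s$. \done

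\section{Scoring rules: $K$ independent of $n$}

\head{Proof of Theorem 1:} Only sufficiency needs proof. For each $n\geq2m^3$ there are finitely many correspondences, so by Lemma 2 some finite $K$ works for that $n$. If no $K$ works for all $n$, there is a sequence of anonymous, neutral, non-scoring $G_n$ that are $K_n$-exchange consistent, with $n\to\infty$ and $K_n\to\infty$. They are non-trivial, so we have $q^*$ and $\beta$ as in \eqref{site}.

Call a list of profiles $p_1,\dots,p_k$ an \textbf{obstruction} if $\sum_jd(p_j)=0$, $x$ is chosen at every $p_j$, and $y$ is not chosen at some $p_j$. If there were none, Motzkin's theorem would give weights $t$ with $t\cdot d(p)\geq0$ whenever $x\in G(p)$, strictly if $y\notin G(p)$. By neutrality we would have $G=G_t$. So obstructions exist. Take a shortest one, of length $k$.

\head{Case 1: $k$ is bounded.} Append $l$ copies of $q^*$, where $l$ is fixed and $2k/(k+l)<\beta/2$. Let $P$ be the sum of the enlarged list. The vector $P-(k+l)q^*$ lies in the lattice $\{e\in\Lambda:d(e)=0\}$. Write it in a fixed basis of that lattice, and divide each coefficient as evenly as possible into $k+l$ integers. This gives
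\[
P=q_1+\dots+q_{k+l},\qquad d(q_i)=0,\qquad q_i=P/(k+l)+O(1).
\]
Each $q_i$ is within $\beta n$ of $q^*$, so $G(q_i)=\{x,y\}$. Now $(k+l)$-exchange consistency shows that $y$ is chosen at every $p_j$, a contradiction.

\head{Case 2: $k\to\infty$.} Each $d(p_j)$ has norm at most $2n$. By the Steinitz lemma, we may order the list so that the partial sums of these vectors have norm at most $2mn$. By the pigeonhole principle there is a constant $k_0$ such that two of the partial sums of lengths $0,2,\dots,2k_0$ are within $\beta n$ of each other. So some block of between $2$ and $2k_0$ consecutive terms has a sum $v$ with $\|v\|\leq\beta n$. Choose $q$ within $\beta n$ of $q^*$ with $d(q)=v$. Then $G(q)\subseteq\{x,y\}$.

Suppose $y\in G(q)$. The block together with $\tau q$ has $d$-sum zero, and $x$ is chosen throughout. This list is too short to be an obstruction. So $y$ is chosen throughout the block and at $\tau q$, and the latter means $x\in G(q)$.

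Thus $x\in G(q)$ in any event, and $y\notin G(q)$ if $y$ is missing anywhere in the block. Replacing the block by $q$ gives a shorter obstruction, a contradiction. \done

\section{Limits: $m\geq6$}

One might hope that two electorates already force a scoring rule with some tie-breaking, or that $K$ in Theorem 1 is an absolute constant. Neither is true.

\head{Theorem 4.} \emph{Let $m\geq6$ and let $n$ be sufficiently large. There is a non-trivial, anonymous, neutral $G$ that is $K$-exchange consistent for every $K\leq(m-2)/2$, such that no non-constant weights $t$ satisfy $G(p)\subseteq G_t(p)$ for all $p$.}

\head{Proof:} Put $k=m-1$ and $A=kI-J$, where $J$ is the $k\times k$ matrix of ones. Write $A=Q_1A_0Q_2$ in Smith normal form. Thus $Q_1,Q_2$ are unimodular, and $A_0$ is diagonal with a zero on the diagonal. Let $P$ be the permutation matrix of a $k$-cycle, and put
\[
E=Q_1PQ_2,\qquad\nu=\lceil0.51\,n/(k-2)\rceil,\qquad F=\nu A+E.
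\]
Then $\det F=\pm\det(\nu A_0+P)=\pm1$.

Index the rows of $F$ by the ranks $2,\dots,m$. Extend each column to a vector $d_i\in\Z^m$ with sum zero; the new first entry is $O(1)$. The vectors $d_1,\dots,d_k$ form a basis of the integer vectors with sum zero, and $d_0=-(d_1+\dots+d_k)$ has bounded norm.

Let $s$ be the integer weights with $s_1=0$ and $s\cdot d_i=-1$ for $i=1,\dots,k$. The row vector $\tilde s=(s_2,\dots,s_m)$ satisfies $\|\tilde sA\|=O(\|\tilde s\|/n)$. So its entries agree up to a factor $1+O(1/n)$. After changing the signs of $s$ and all the $d_i$ if necessary, these entries are $-\lambda(1+O(1/n))$ with $\lambda\geq1$. Thus $s$ is close to plurality.

\emph{Any two scores differ by $0$, by $1$, or by at least $m-2$.} To see this, write $R_a(p)-R_b(p)=\sum_iz_id_i$ with $z\in\Z^k$. The score difference is $j=|\sum_iz_i|$. Suppose $2\leq j\leq k-2$. Changing sign if necessary, take $\sum_iz_i=j$. The entries $kz_i-j$ of $Az$ sum to zero, and the positive ones sum to at least $j(k-j)$. So $\|Az\|\geq4(k-2)$, and also $\|z\|\leq\|Az\|/k+j\leq\|Az\|$. Therefore
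\[
\|R_a(p)-R_b(p)\|\geq\|Fz\|\geq(\nu-O(1))\cdot4(k-2)>2n,
\]
which is impossible.

Let $G$ choose the alternatives that are exactly one point below the highest score, if there are any, and the highest scorers otherwise. If $x\in G(p)$, then $S_x(p)-S_y(p)$ is $-1$, $0$, or at least $m-2$. It is $0$ exactly when $y\in G(p)$.

Consider an exchange of length at most $(m-2)/2$, with common winner $x$ before and $y$ after. The margins of $x$ over $y$ before, and of $y$ over $x$ after, are at most $m-2$ numbers of this kind, and they sum to zero. So all are zero, and $G$ has the stated consistency.

Finally, for each $i=0,\dots,k$ we build a profile with $d(p)=d_i$ and $G(p)=\{x\}$. The positive and negative parts of $d_i$ each have total at most $0.68n+O(1)$. Bring both totals to $n$ by adding a common vector, with $\lfloor0.3n\rfloor$ at rank $1$ and the rest spread evenly over the other ranks. The resulting vectors $R,R'$ satisfy $R_j+R'_j\leq n$ for all $j$. By Hall's theorem there is a profile with $R_x=R$ and $R_y=R'$.

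Share the remaining first places evenly among the other $m-2\geq4$ alternatives. Each gets at most $0.1n+O(1)$ of them, so $x$ and $y$ lead all others by $\lambda(0.2n-O(1))$. For $i\geq1$, $x$ trails $y$ by one point. For $i=0$, it leads by $k$. In both cases $G(p)=\{x\}$.

If $G\subseteq G_t$ at all profiles, then $t\cdot d_i\geq0$ for $i=0,\dots,k$. These vectors sum to zero, so all the products vanish and $t$ is constant. \done

We do not know whether $\varepsilon=0$ is possible in Theorem 2 for $m=4$ or $5$.

\section{Balancedness and Borda}

Lemma 9 shows that the error in Theorem 2 disappears once some further condition fixes rational weights. Balancedness is such a condition.

\head{Proof of Theorem 3:} The three listed correspondences have the stated properties. Suppose there is a sequence of others with $n\to\infty$.

\head{Case 1: $m\geq4$.} Every ordering occurs in $q^*$ for large $n$. Take an individual with $x,y$ at ranks $i,i+1$, and another with $y,x$ at ranks $j,j+1$. Interchanging $x$ and $y$ for both changes $h$ by
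\[
2(s_j-s_{j+1})-2(s_i-s_{i+1}).
\]
By balancedness the outcome is still $\{x,y\}$, so by \eqref{site} this change is zero. Hence all consecutive differences of $s$ are equal. The normalized weights are those of the Borda rule or of the inverse Borda rule, and Lemma 9 gives a contradiction.

\head{Case 2: $m=3$.} The assumption $m\geq4$ entered Sections 4 and 5 only through Lemma 1 and through Case 2 of Lemma 4. Balancedness replaces both.

Let $p$ consist of one or two copies of a Condorcet cycle, according as $n$ is odd or even, together with pairs of opposite orderings. Spread the pairs evenly, so that $p=c+O(1)$. The interchanges in the definition of balancedness turn any opposite pair into any other. So $p$ has the same outcome as its image under a $3$-cycle, and $G(p)=X$.

Thus $p$ lies in every $C_a$, which excludes Case 2 of Lemma 4. Also, if $H$ represents $G$ at $p$, then $H_{xy}(p)+H_{yz}(p)+H_{zx}(p)=0$. Opposite pairs contribute nothing to this sum. The orderings of the cycle all contribute $H(1,2)+H(2,3)+H(3,1)$, or all contribute its negative. So that number is zero, which for $m=3$ is the conclusion of Lemma 1. The argument of Case 1 now applies. \done

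Plurality satisfies every condition in the characterization of the Borda rule except balancedness. For large $n$, the Copeland rule satisfies every condition except exchange consistency. The Borda rule with a fixed tie-breaking order satisfies every condition except neutrality.

The informational restrictions that Kelly and Qi set against balancedness also fix the weights. Call $G$ \textbf{top-$k$-only} if it depends only on each individual's unordered set of $k$ best alternatives.

\head{Corollary.} \emph{Let $m\geq4$ and $1\leq k<m$, and let $n$ be sufficiently large. A non-trivial, anonymous, neutral, exchange consistent, top-$k$-only correspondence either always chooses the alternatives that appear most often in the top $k$ ranks, or always chooses those that appear there least often.}

\head{Proof:} Take a sequence of counterexamples. For $i\neq k$, interchanging $x$ and $y$ at ranks $i,i+1$ for one individual in $q^*$ leaves the outcome unchanged. By \eqref{site}, $s_i=s_{i+1}$. So $s$ is one of two fixed vectors of zeros and ones, and Lemma 9 applies. \done

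We close by placing these results among earlier ones. The consistency condition of Young (1975) implies $K$-exchange consistency for every $K$ and every size of electorate. The plan of separating convex winning regions and then using symmetry comes from Young and from Smith (1973). Their arguments can enlarge the electorate at will, so they meet neither the periodicity of Section 4 nor the rounding of Section 5. The use of a theorem of the alternative for a fixed population, as in Lemma 2, follows Fishburn (1973). Combining the Steinitz lemma with the pigeonhole principle, as in Section 6, is a device from integer programming; see Eisenbrand and Weismantel (2020).

Exchange consistency adapts to correspondences the trade robustness by which Taylor and Zwicker (1992) characterize weighted voting between two alternatives. For weighted voting, no bound on the length of trades suffices (Taylor and Zwicker 1995). Moss and Pedersen (2026) prove a similar negative result for strict majorities, and Conder, Marshall and Slinko (2007) study non-additive orders on multisets. The example in Section 7 belongs to this tradition, which goes back to Kraft, Pratt and Seidenberg (1959). Theorem 1 shows that, for anonymous and neutral rules with $m\geq4$ fixed and $n\geq2m^3$, one bound does serve for all electorates.

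Young (1974) characterizes the Borda rule for a variable population. Balancedness appears in that setting as Preferential Compensation in Ding, Holliday and Pacuit (2025), who use it to characterize the rules based on majority margins. Mihara (2017), Gendler (2024) and Maskin (2025) obtain the Borda ranking from axioms on how the social comparison of two alternatives depends on their positions. The theorem of Kelly and Qi (2018) covers small electorates, which Theorem 3 does not, but it assumes a scoring rule. Theorem 3 replaces that assumption by anonymity, neutrality and one condition on pairs of profiles.

\end{document}
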